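# Identifiability of Standardized Structural Causal Models on Arbitrary DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardizing a linear structural causal model (SCM) hides the equal noise variances that would otherwise identify its graph. Ormaniec et al. (2025) showed that some information survives. If the graph is a forest and all weights exceed 1 in magnitude, at most one edge per undirected component of the Markov equivalence class stays unoriented. We determine what such a lower bound guarantees on arbitrary directed acyclic graphs (DAGs). The answer depends on a local feature of two Markov equivalent DAGs, which we call a *pivot*. If the pair has a pivot, weight magnitudes of at least 1 always separate the two DAGs. If it has none, no lower bound does, however large. From this dichotomy, we derive a necessary and sufficient graphical condition for an edge to be identifiable under all admissible weights, and a sharp extension of the forest theorem to $k$-trees. Internally standardized SCMs admit no such guarantee on any DAG.

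## 1 Introduction

Causal discovery algorithms are mostly evaluated on simulated data. A common simulator is a linear SCM with equal noise variances and weights bounded away from zero. Its raw data reveal much of the causal order through the marginal variances, so the variables are often standardized first (Reisach et al., 2021). The correlations can still carry information about edge directions (Reisach et al., 2023). To interpret a benchmark, we need to know how much.

Ormaniec et al. (2025, Theorem 3) answered this question for forests with weight magnitudes above 1. Given the standardized distribution and the Markov equivalence class (MEC), they orient all but at most one edge of each undirected component. We call this result the *forest theorem*. Its proof compares the correlations of neighboring edges and requires the component to be a tree. In general, a component can be any connected chordal graph.

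In this work, we remove the assumption on the graph. Section 3 introduces pivots, which are defined by inclusions between parent sets. In Section 4, we prove that a lower bound $a\ge1$ separates two Markov equivalent DAGs if and only if they have a pivot. We then characterize, for every DAG, the edges whose orientation is guaranteed. The forest theorem follows as a special case. Its conclusion extends to $k$-trees in a sharp form, but it fails completely on some graphs of maximum degree five, where all edges can be reversed at once.

## 2 Background and Related Work

**Linear SCMs and standardization.** Let $\mathcal G$ be a DAG on a set $\mathcal V$ of $d$ vertices. We write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$ for its family. Primes refer to a second DAG $\mathcal G'$. Throughout, an SCM has the form
$$x_j:=\sum_{i\in\mathrm{pa}(j)}w_{ij}x_i+\varepsilon_j, \tag{1}$$
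with independent, centered noise of a common variance $\sigma^2\in(0,\infty)$. The *standardized SCM* reports $x_j/\sqrt{\mathrm{Var}[x_j]}$. An *internally standardized SCM* (iSCM) also uses the standardized parents on the right-hand side of (1) (Ormaniec et al., 2025).

**Markov equivalence.** Two DAGs are Markov equivalent if they have the same skeleton and v-structures. An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{fa}(i)$. The edges whose direction varies within an MEC form its *undirected components*. We use two classical results.

- **(M1)** Markov equivalent DAGs are connected by a sequence of covered edge reversals (Chickering, 1995).
- **(M2)** The undirected components are induced chordal subgraphs, and the vertices of a component have the same parents outside it. The members of the MEC are obtained by orienting each component, independently, without directed cycles or v-structures (Andersson et al., 1997).

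**Identifiability.** Equal noise variances identify the DAG from unstandardized data (Peters and Bühlmann, 2014). Chen et al. (2019) explain this by comparing conditional variances of different variables, and Wu and Drton (2023) treat partially equal variances. These results need the original scales. To our knowledge, the forest theorem is the strongest earlier guarantee for standardized SCMs under a lower bound on the weights. Ormaniec et al. (2025, Theorem 4) also prove that Gaussian iSCMs on forests are not identifiable within their MEC. Andrews and Kummerfeld (2024) and Herman et al. (2025) design other simulators and study their sortability.

**Techniques.** Our proofs use the invariance of the standard imset (Studený, 2005) and the expansion of a precision matrix into inverses of marginal covariances (see Lauritzen, 1996). We also track the growth exponents of principal minors. Al Ahmadieh et al. (2024) study such exponents in general, but we only need one explicit family.

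## 3 Pivots

### 3.1 Definition

Let $a>0$. A DAG is *$a$-feasible* for a correlation matrix $R$ if some SCM on it has correlation matrix $R$ and satisfies $|w_{ij}|\ge a$ on every edge. Two DAGs are *$a$-confusable* if both are $a$-feasible for the same $R$. For Gaussian noise, this means that they generate the same standardized distribution.

For Markov equivalent DAGs $\mathcal G,\mathcal G'$ and a vertex $i$, define
$$P_i=\{j: i\in\mathrm{pa}(j),\ \mathrm{fa}(j)\subseteq\mathrm{fa}'(i)\},\qquad P_i'=\{k: i\in\mathrm{pa}'(k),\ \mathrm{fa}'(k)\subseteq\mathrm{fa}(i)\}.$$
We call $i$ *positive* if $P_i\neq\emptyset$, *negative* if $P'_i\ne\emptyset$, and a **pivot** if it is both. For example, vertex 2 is a pivot of $1\to2\to3$ and $1\leftarrow2\leftarrow3$.

### 3.2 Implied Factors

It is convenient to describe the weights in a way that ignores the scales of the variables. A *factor* for $\mathcal G$ is a matrix $L$ with positive diagonal and $L_{ij}=0$ unless $i\in\mathrm{fa}(j)$. Its *weights* are
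$$w_{ij}=-L_{ij}/L_{ii}.$$
Factors $L$ for $\mathcal G$ and $L'$ for $\mathcal G'$ are *matched* if $LL^\top=L'L'^\top$.

Every positive definite matrix $\Sigma$ implies a factor $L(\Sigma)$ for $\mathcal G$. Let $\mathbf x$ have covariance $\Sigma$. We choose column $L_j$ so that $L_j^\top\mathbf x$ is the residual of the linear regression of $x_j$ on its parents, scaled to unit variance. The factor $L'(\Sigma)$ for $\mathcal G'$ is defined in the same way.

**Lemma 1 (Matched factors).** *Let $\mathcal G,\mathcal G'$ be Markov equivalent. Then $L(\Sigma)$ and $L'(\Sigma)$ are matched for every positive definite $\Sigma$. The weights of any two matched factors define standardized Gaussian SCMs with the same distribution.*

The matrix $\Sigma$ need not satisfy the conditional independences of $\mathcal G$, so we can choose it freely in our constructions.

## 4 Analysis

In this section, we first compare two DAGs and then turn to individual edges. All results concern population distributions. Proofs are given in Appendix A.

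### 4.1 Separating Two DAGs

Consider the chain $1\to2\to3$, with correlations $\rho_{12}$ and $\rho_{23}$. The weights $w_{23}$ of the chain and $w'_{21}$ of its reversal satisfy
$$w_{23}^2=\rho_{23}^2\,\frac{1-\rho_{12}^2}{1-\rho_{23}^2},\qquad w_{21}'^2=\rho_{12}^2\,\frac{1-\rho_{23}^2}{1-\rho_{12}^2}.$$
The product of these expressions is less than 1, so the two DAGs are not 1-confusable. Our main result shows that such an inequality holds at every pivot, and that there is no other obstruction.

**Theorem 2 (Identifiability of standardized linear SCMs with arbitrary DAGs).** *Let $\mathcal G,\mathcal G'$ be Markov equivalent.*

*(a) If SCMs on $\mathcal G$ and $\mathcal G'$ have the same correlation matrix, then every vertex $i$ satisfies*
$$\Big(\sum_{j\in P_i}w_{ij}^2\Big)\Big(\sum_{k\in P'_i}w_{ik}'^2\Big)<1.$$
*Hence, if $i$ is a pivot, the DAGs are not $a$-confusable for any $a\ge(|P_i||P'_i|)^{-1/4}$.*

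*(b) Suppose there is no pivot, and let $a>0$. There is a nonempty open set of weights on $\mathcal G$, all of magnitude above $a$, for which the standardized Gaussian SCM has the same distribution as one on $\mathcal G'$ with all weight magnitudes above $a$.*

*In particular, for every $a\ge1$, the DAGs are $a$-confusable if and only if they have no pivot.*

The range $a\ge1$ cannot be enlarged. In the chain with $\rho_{12}=\rho_{23}=\rho$, both directions have smallest weight magnitude $|\rho|$, which can be arbitrarily close to 1. For particular pairs, part (a) also applies below 1. For instance, the common bound $a=0.5$ suffices when $|P_i||P'_i|\ge16$.

Part (b) shows that the forest theorem can fail on a large scale. Divide $\{1,\dots,2m\}$ into layers $\{2t-1,2t\}$, and join all vertices in equal or consecutive layers. Let $\mathcal G$ follow the increasing order and $\mathcal G'$ the decreasing order. Every child of $2t$ in $\mathcal G$ has the parent $2t-1\notin\mathrm{fa}'(2t)$, so $P_{2t}=\emptyset$. Symmetrically, $P'_{2t-1}=\emptyset$. These DAGs have degree at most five and disagree on every edge, yet they are $a$-confusable for all $a$.

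### 4.2 Identifiable Edges

Fix $a\ge1$. An edge of $\mathcal G$ is *guaranteed* if it belongs to every DAG in the MEC that is $a$-confusable with $\mathcal G$. These are the edges that the correlation matrix, the MEC and the bound orient for every admissible choice of true weights. We call a vertex *flexible* if it has an outgoing covered edge.

**Theorem 3 (Guaranteed edges).** *Let $u\to v$ be an edge of $\mathcal G$ in an undirected component $U$ of its MEC, and take all graphical notions within $\mathcal G[U]$. The edge fails to be guaranteed if and only if there is a vertex $r$, equal to $u$ or an ancestor of $u$, such that $\mathrm{pa}(r)\subseteq\mathrm{pa}(v)$ and the set $T$ of vertices on directed paths from $r$ to $v$ satisfies both of the following:*

*(i) Some parent of $v$ in $T$ is flexible.*

*(ii) For every edge $i\to j$ within $T$, the set $\mathrm{pa}(i)\setminus\mathrm{pa}(j)$ is empty or contains a flexible vertex.*

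The condition does not depend on $a$ and can be checked in polynomial time. In a tree component, only the root is flexible, so exactly the edges that do not leave the root are guaranteed.

For some graph classes, the remaining ambiguity is bounded independently of the graph size. A *$k$-tree* is built from a clique on $k+1$ vertices by repeatedly joining a new vertex to a clique of size $k$.

**Corollary 4 (Partial identifiability for $k$-trees).** *Suppose an undirected component is a $k$-tree. Any two 1-confusable DAGs in the MEC differ on at most $k(3k-1)/2$ of its edges, and this bound is attained for every $k$. For $k=1$, all DAGs in the MEC that are 1-feasible for a given correlation matrix agree on all but at most one edge of the component.*

The last statement is the forest theorem, with $|w_{ij}|\ge1$ in place of $|w_{ij}|>1$.

### 4.3 Internal Standardization

For iSCMs, a lower bound on the weights guarantees no edge beyond those directed in the MEC.

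**Proposition 5 (No guarantee for iSCMs).** *For every MEC and all $a,\sigma>0$, there is one distribution that is generated, on every DAG in the MEC, by a linear Gaussian iSCM with noise variance $\sigma^2$ and all weight magnitudes above $a$.*

## 5 Conclusions

**A local condition determines what large weights reveal.** For every bound $a\ge1$, pivots decide which Markov equivalent DAGs can share a standardized Gaussian distribution. Raising the bound beyond 1 adds no worst-case guarantee.

**Bounded degree does not imply bounded ambiguity.** On a $k$-tree component, confusable DAGs differ on $O(k^2)$ edges. On other components of degree five, they can differ everywhere.

**Other priors remain open.** For pairs with a pivot, we bound the critical value of $a$ from above but do not compute it in general. The construction for Theorem 2(b) uses weights of very different sizes, so an additional upper bound on the weights may identify more edges.

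## A Proofs

### A.1 Implied Factors

*Proof of Lemma 1.* For every scalar- or matrix-valued function $F$ on vertex sets,
$$\sum_j\big[F(\mathrm{fa}(j))-F(\mathrm{pa}(j))\big]=\sum_j\big[F(\mathrm{fa}'(j))-F(\mathrm{pa}'(j))\big]. \tag{2}$$
By (M1), it suffices to check this for the reversal of one covered edge $i\to j$. The terms of $i$ and $j$ then sum to $F(\mathrm{fa}(j))-F(\mathrm{pa}(i))$ on both sides.

Let $F(D)$ be $(\Sigma_{DD})^{-1}$, padded with zeros. By block inversion, the columns of $L(\Sigma)$ satisfy
$$L_jL_j^\top=F(\mathrm{fa}(j))-F(\mathrm{pa}(j)). \tag{3}$$
Summing over $j$ and using (2) proves the first claim.

Now let $L$ be any factor and $\mathbf x\sim\mathcal N(0,(LL^\top)^{-1})$. The vector $\boldsymbol\eta=L^\top\mathbf x$ is standard Gaussian. The variables $L_{jj}x_j$ satisfy (1) with the weights of $L$ and noise $\boldsymbol\eta$. Their standardized distribution is that of $\mathbf x$, which depends only on $LL^\top$. ∎

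Since $\eta_j$ is independent of the parents of $x_j$, this argument also shows that every factor satisfies $L=L((LL^\top)^{-1})$. Rescaling the variables rescales the rows of $L(\Sigma)$ and preserves its weights.

### A.2 Pairs with a Pivot

*Proof of Theorem 2(a).* Let $\mathbf x$ follow the standardized SCM on $\mathcal G$, with correlation matrix $R$. The factors $L=L(R)$ and $L'=L'(R)$ have the weights of the two SCMs. Put $\eta_j=L_j^\top\mathbf x=\varepsilon_j/\sigma$ and $\eta'_i=L_i'^\top\mathbf x$.

The members of $P_i$ are children of $i$, so $x_i$ and the $\eta_j$ with $j\in P_i$ are orthonormal. The residual $\eta'_i$ has unit variance, is uncorrelated with $x_k$ for $k\in\mathrm{pa}'(i)$, and satisfies $\mathrm{Cov}[\eta'_i,x_i]=1/L'_{ii}$. For $j\in P_i$, the inclusion $\mathrm{fa}(j)\subseteq\mathrm{fa}'(i)$ therefore gives $\mathrm{Cov}[\eta'_i,\eta_j]=L_{ij}/L'_{ii}$. By Bessel's inequality,
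$$1+\sum_{j\in P_i}L_{ij}^2\le L_{ii}'^2,\qquad\text{so}\qquad\sum_{j\in P_i}w_{ij}^2<\frac{L_{ii}'^2}{L_{ii}^2}.$$
Exchanging the DAGs gives $\sum_{k\in P'_i}w_{ik}'^2<L_{ii}^2/L_{ii}'^2$. Multiplying the two bounds proves the claim. ∎

### A.3 Interval Systems

An *interval system* is a finite family of intervals $I_u=[l_u,r_u]$ whose endpoints are all distinct. We say that $u$ *enters* at time $l_u$ and *exits* at time $r_u$, and we write $C(t)=\{u:t\in I_u\}$.

**Lemma 6 (Blocks).** *Let $\mathcal G,\mathcal G'$ be Markov equivalent. Then $\mathcal V$ can be partitioned into blocks $\mathcal B$, each with a set $Z\subseteq\mathcal V\setminus\mathcal B$ and an interval system $(I_u)_{u\in\mathcal B}$ with integer endpoints, such that*
$$\mathrm{fa}(u)=Z\cup C(l_u),\qquad\mathrm{fa}'(u)=Z\cup C(r_u)\qquad(u\in\mathcal B). \tag{4}$$

*Proof.* Form a directed multigraph on the subsets of $\mathcal V$. For each $u$, it has an entry arc $\mathrm{pa}(u)\to\mathrm{fa}(u)$ and an exit arc $\mathrm{fa}'(u)\to\mathrm{pa}'(u)$. Applying (2) to indicator functions shows that every in-degree equals the corresponding out-degree. Hence the arcs split into closed trails.

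Only the entry arc of $u$ adds $u$ to the current set, and only its exit arc removes $u$. Both arcs thus lie in the same trail. Let $\mathcal B$ consist of the vertices whose arcs lie in a given trail. Outside $\mathcal B$, all sets on the trail agree, and we call this common part $Z$. The first vertex of $\mathcal B$ in a topological order of $\mathcal G$ has parent set $Z$. Start the trail at $Z$, and let $l_u,r_u$ be the positions of the two arcs of $u$. This gives (4). ∎

If an edge $i\to j$ of $\mathcal G$ is reversed in $\mathcal G'$, then $j\in\mathrm{fa}'(i)\setminus\mathrm{fa}(i)$, so $i$ and $j$ lie in the same block. In particular, $P_i$ and $P'_i$ lie in the block of $i$. For $j,k\ne i$ in this block, (4) gives
$$j\in P_i\iff i\text{ is the first to exit in }C(l_j),\qquad k\in P'_i\iff i\text{ is the last to enter in }C(r_k). \tag{5}$$

An *array* for an interval system is a matrix $M$ with one row per interval and one column $M_t$ per endpoint $t$, such that
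$$M_{ut}=0\text{ for }t\notin I_u,\qquad M_{u,l_u},M_{u,r_u}>0,\qquad\sum_uM_{l_u}M_{l_u}^\top=\sum_uM_{r_u}M_{r_u}^\top. \tag{6}$$
Its entry and exit columns are matched factors for the DAGs with families $C(l_u)$ and $C(r_u)$. For an endpoint $t$ in the interior of $I_u$, the *ratio* at $(u,t)$ is $|M_{ut}|/M_{u,l_u}$ if $t$ is an entry, and $|M_{ut}|/M_{u,r_u}$ if $t$ is an exit. The ratios are exactly the weight magnitudes of the two factors. Row operations preserve the last identity in (6).

These two DAGs satisfy (2), by telescoping over time. By (3), the implied factors of any positive definite $\Sigma$ therefore form an array. The next lemma lets us control all its elements through the residual variances $v(u\mid D)$ of $\Sigma$.

**Lemma 7 (Arrays from residual variances).** *For every $n$, there is $c>0$ with the following property. For every system of $n$ intervals and every positive definite $\Sigma$, some array satisfies*
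$$c\le M_{ut}^2\,v(u\mid C(t)\setminus\{u\})\le1/c\qquad\text{for all $u$ and all endpoints }t\in I_u.$$

*Proof.* Let $X$ have $n$ independent rows with law $\mathcal N(0,\Sigma)$. Let $M$ be the array implied by $X^\top X$, and let $\hat v$ denote the residual variances of $X^\top X$. For $u\notin D$, the quotient $\hat v(u\mid D)/v(u\mid D)$ has law $\chi^2_{n-|D|}$.

Let $t$ be an endpoint of $I_j$ and $D=C(t)\setminus\{j\}$. Then $M_{jt}^2=1/\hat v(j\mid D)$. For $u\in D$, we have $M_{ut}^2=\hat b^2/\hat v(j\mid D)$, where $\hat b$ is the least-squares coefficient of $u$ in the regression of $j$ on $D$. Given the columns of $X$ in $D$, the variable
$$\zeta=\hat b\,\sqrt{\hat v(u\mid D\setminus\{u\})/v(j\mid D)}$$
is Gaussian with variance 1. Whatever its mean, $\Pr(|\zeta|<\delta)\le\delta$. The $(u,u)$ element of (3) gives
$$M_{ut}^2\,\hat v(u\mid C(t)\setminus\{u\})=\frac{\xi}{1+\xi},\qquad\text{where }\xi=\zeta^2\,\frac{v(j\mid D)}{\hat v(j\mid D)}.$$
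By a union bound, there is $\delta>0$, depending only on $n$, such that with positive probability all the $\chi^2$ quotients lie in $[\delta,1/\delta]$ and all $|\zeta|$ are at least $\delta$. Any such outcome gives the required array. ∎

### A.4 Pairs without a Pivot

**Lemma 8 (Large ratios).** *Suppose an interval system has integer endpoints and no pivot in the sense of (5). For every $a>0$, it has an array with all ratios above $a$.*

*Proof.* Call a time $t\in I_i$ *exposed* for $i$ if it lies in no interval $I_s\subsetneq I_i$. The endpoints of $I_i$ are exposed for $i$. Steps 1–5 make the ratios at exposed times large. They use a covariance with two dominant components, one growing with the entry times and one decaying with the exit times. Step 6 treats the remaining ratios.

**Step 1: Cutting intervals.** For positive $i$, let $j$ be the first member of $P_i$ to enter, and put $\tau_i=l_j-\frac12$. For negative $i$, let $k$ be the last member of $P'_i$ to exit, and put $\tau_i=r_k+\frac12$. This is unambiguous because there is no pivot. In both cases, set $S_i=C(\tau_i)\setminus\{i\}$, and call $i$ *pinched* if $I_i\subset I_s$ for all $s\in S_i$.

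In $C(\tau_i)$, a positive vertex $i$ is the first to exit and a negative one is the last to enter. A pinched vertex has both properties, so no other vertex shares its time $\tau_i$.

For each pinched $i$, remove $(\tau_i-\frac14,\tau_i+\frac14)$ from $I_i$. The two new endpoints are exposed for $i$. We obtain a new interval system, whose $n$ intervals we call *pieces*. Uncut intervals also count as pieces. Let $\hat C(t)$ be the set of pieces containing $t$.

**(F1)** *Pieces that share a time enter in the same order as their vertices, and they exit in the same order as their vertices.*

To see this, suppose pieces of $u$ and $v$ share a time and $r_u<r_v$. If the piece of $v$ ends at $\tau_v-\frac14$, then $u\notin C(\tau_v)$ because $v$ is pinched, so $r_u\le\tau_v-\frac12$. Thus the piece of $v$ always ends after $r_u$. The argument for entries is symmetric.

Each $s\in S_i$ has a piece containing $[\tau_i-\frac12,\tau_i+\frac12]$, and we identify $S_i$ with the set of these pieces. If $i$ is pinched, (F1) shows that each of them contains $I_i$. Let $p_i$ be the piece of $i$ that contains $\tau_i+\frac12$ if $i$ is positive, and $\tau_i-\frac12$ if $i$ is negative.

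**(F2)** *If $p_k$ is strictly contained in every piece of $S_i$, then $S_i\subseteq S_k$. If moreover $S_i=S_k$, then $k$ is pinched.*

Indeed, $p_k$ contains $\tau_k+\frac14$ or $\tau_k-\frac14$. Each $I_s$ with $s\in S_i$ has integer endpoints, so it contains $\tau_k$. If $S_i=S_k$ and $k$ were not pinched, then $I_k=p_k\subset I_s$ for all $s\in S_k$, a contradiction.

**Step 2: Choosing exponents.** Give the positive and negative vertices distinct ranks $1,2,\dots$, so that $k$ has lower rank than $i$ in each of these cases:

- **(R1)** $|S_k|>|S_i|$.
- **(R2)** $|S_k|=|S_i|$, and $k$ is pinched while $i$ is not.
- **(R3)** $|S_k|=|S_i|$, both are pinched, and either both are positive with $\tau_k<\tau_i$ or both are negative with $\tau_k>\tau_i$.

A lexicographic order meets these requirements. Put $K=10n$ and $\mu_i=K^{\mathrm{rank}(i)}$. Set $\alpha_{p_i}=\mu_i$ for positive $i$ and $\beta_{p_i}=\mu_i$ for negative $i$. All other values $\alpha_u,\beta_u$ on pieces equal 1. Define recursively
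$$A_u=\alpha_u+A(\hat C(l_u)\setminus\{u\}),\qquad B_u=\beta_u+B(\hat C(r_u)\setminus\{u\}),$$
where $A(D)=\max_{u\in D}A_u$, $B(D)=\max_{u\in D}B_u$, and empty maxima are 0. Among pieces that share a time, $A_u$ strictly increases with the entry time and $B_u$ strictly decreases with the exit time.

**Step 3: An array for the pieces.** Fix distinct positive constants $c_u$. Let $\Sigma=I+\mathbf y\mathbf y^\top+\mathbf z\mathbf z^\top$, where $y_u=N^{A_u}$ and $z_u=c_uN^{B_u}$. As $N\to\infty$,
$$\det\Sigma_{DD}=1+\sum_{u\in D}(y_u^2+z_u^2)+\sum_{\{u,v\}\subseteq D}(y_uz_v-y_vz_u)^2=\Theta(N^{2h(D)}).$$
Here $h(D)$ is the largest of $0$, the $A_u$ and $B_u$ for $u\in D$, and the sums $A_u+B_v$ for distinct $u,v\in D$. Leading terms do not cancel, because the $c_u$ are distinct. By definition,
$$h(D)\le A(D)+B(D),\qquad h(D\cup\{u\})=\max\{h(D),\,A_u+B(D),\,A(D)+B_u\}\quad(u\notin D). \tag{7}$$
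The inequality is an equality if $A(D)$ and $B(D)$ are attained at distinct pieces. Residual variances are quotients of determinants, so Lemma 7 gives arrays with
$$|M_{ut}|=\Theta(N^{-g(u,t)}),\qquad g(u,t)=h(\hat C(t))-h(\hat C(t)\setminus\{u\}),$$
for all endpoints $t$ and all $u\in\hat C(t)$. By (7),
$$g(u,l_u)\ge\alpha_u\ge1. \tag{8}$$

**Step 4: Undoing the cuts.** We treat the pinched vertices $i$ one at a time. The two columns at $\tau_i\pm\frac14$ are supported on $S_i$ and on the respective piece of $i$. Subtract multiples of the two rows of $i$ from the current rows of $S_i$, so that both columns vanish on $S_i$. For $s\in S_i$, this changes only elements at times in $I_i$, which are not exposed for $s$.

Next, rescale one row of $i$ by a positive number so that the two remaining elements of these columns agree, and replace the two rows by their sum. The two columns are now equal. One is an entry and the other an exit, so deleting both preserves (6).

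After all cuts are undone, we have an array for the original system. The elements of each piece at exposed times have only been multiplied by a common positive number.

**Step 5: Ratios at exposed times diverge.** Reversing time exchanges entries with exits, positive with negative vertices, and $A$ with $B$. It preserves (R1)–(R3). It therefore suffices to consider an entry $t=l_{j'}$ that is interior to $I_i$ and exposed for $i$. Exposure implies $r_{j'}>r_i$.

*Case 1: $j'\notin P_i$.* The first vertex $k$ to exit in $C(t)$ differs from $i$ and $j'$, and exposure implies $l_k<l_i$. The intervals $I_k$ and $I_{j'}$ together cover $I_i$, and neither contains it. Hence $i$ is not pinched. By (F1), the maxima of $A$ and $B$ on $\hat C(t)$ are attained at the pieces of $j'$ and $k$. This gives $g(i,t)=0$, and the ratio diverges by (8).

*Case 2: $j'\in P_i$.* Write $p=p_i$, $S=S_i$ and $\mu=\mu_i$, and put
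$$\bar A_u=A_u-A(S),\qquad\bar B_u=B_u-B(S).$$
Let $j$ be the piece that enters at $\tau_i+\frac12$, so $\hat C(l_j)=S\cup\{p,j\}$. By (F1), $p$ is the first of these pieces to exit. Thus $h(\hat C(l_j))=A_j+B_p$ and $\hat C(l_j)\subseteq\hat C(t)$. Additional regressors cannot increase a residual variance, so (7) gives
$$g(p,t)\le g(p,l_j)\le\bar B_p-(\bar B_j-\bar A_j)^+, \tag{9}$$
where $x^+=\max\{x,0\}$.

Let $t^-$ be the latest entry and $t^+$ the earliest exit of the pieces in $S$, with $t^\pm=\pm\infty$ if $S$ is empty. Call a piece *inner* if it lies in $(t^-,t^+)$. Call a number *small* if it is at most $\mu/K$. The number 1 is small, and so is $\mu_k$ whenever $k$ has lower rank than $i$.

To bound $\bar B_p$, start at $u=p$ and repeatedly move to the first piece to exit in $\hat C(r_u)\setminus\{u\}$. Stop when the next piece would belong to $S$ or does not exist. Then $\bar B_p$ is the sum of the $\beta_u$ along this *exit chain*. We have $\beta_p=1$, since $i$ is not negative.

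Every later piece of the chain exits in $(r_p,t^+)$. It does not belong to $\hat C(\tau_i+\frac14)=S\cup\{p\}$, so it enters after $\tau_i$ and is inner. By (F2), (R1) and (R2), its $\beta$-value is small, unless $i$ is pinched and the piece is $q=p_k$ for a pinched negative vertex $k$ of higher rank with $S_k=S$. In that event, $\hat C(r_q)=S\cup\{q\}$, so the chain ends at $q$. Hence one of the following holds:

- **(I)** $\bar B_p\le n\mu/K=\mu/10$.
- **(II)** The vertex $i$ is pinched, and the exit chain ends at an inner piece $q\ne p$ with $\hat C(r_q)=S\cup\{q\}$ and $\bar B_q\ge K\mu$.

If $i$ is not pinched, then (I), (8) and (9) give $g(p,t)\le\mu/10<\mu\le g(p,l_i)$. The ratio diverges.

Suppose $i$ is pinched, and let $o$ be its left piece. In terms of the array of Step 3, the final ratio at $(i,t)$ is
$$\frac{|M_{pt}|}{M_{p,l_p}}\cdot\frac{M_{o,r_o}}{M_{o,l_o}}=\Theta(N^E),\qquad E=g(p,l_p)-g(p,t)-g(o,r_o)+g(o,l_o).$$
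For $u\in\{o,p\}$, the piece $u$ is inner, so $\bar A_u,\bar B_u>0$. By (7), $h(S\cup\{u\})=A(S)+B(S)+\max\{\bar A_u,\bar B_u\}$. Together with (8) and (9), this gives
$$E\ge(\bar A_p-\bar B_p)^++(\bar B_j-\bar A_j)^+-\max\{\bar A_o,\bar B_o\}. \tag{10}$$

Here $\bar A_p=\mu$ and $\bar B_o=1$. The value $\bar A_o$ is the sum of the $\alpha_u$ along the *entry chain* of $o$, defined as the mirror image of an exit chain. We have $\alpha_o=1$. Every other piece of this chain enters in $(t^-,l_o)$ and does not belong to $\hat C(r_o)=S\cup\{o\}$. It thus exits before $r_o$ and is inner. If it equals $p_k$ for a positive $k$, then $\tau_k<\tau_i$, so $\mu_k$ is small by (F2), (R1) and (R3). Therefore $\max\{\bar A_o,\bar B_o\}\le\mu/10$.

Under (I), inequality (10) now gives $E\ge\mu-\mu/10-\mu/10>0$.

Under (II), the piece $j\notin S$ enters before $r_q$, so $\hat C(r_q)=S\cup\{q\}$ forces $r_j\le r_q$. In particular, $j$ is inner. The exit chain covers $[l_p,r_q]$, so $r_j$ lies in one of its pieces $u$. Hence
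$$\bar B_j\ge\bar B_u\ge\bar B_q\ge K\mu.$$
We also have $\bar A_j=\mu+\alpha_j$. If $j=p_k$ for a positive $k$, then $k$ is not pinched, because $j$ enters at an integer. By (F2) and (R1), $\alpha_j$ is therefore small. Inequality (10) gives $E\ge K\mu-2\mu-\mu/10>0$. The ratio diverges in all cases.

**Step 6: The remaining ratios.** Fix $N$ so that all ratios at exposed times exceed $a$. Process the vertices $i$ by increasing length of $I_i$. Each row $s$ with $I_s\subsetneq I_i$ has already been processed, so it is nonzero at every endpoint in $I_s$. A generic linear combination of these rows is thus nonzero exactly at the endpoints in $I_i$ that are not exposed for $i$. Add a large multiple of this combination to row $i$. This preserves (6) and the elements at exposed times, and it raises all other ratios of row $i$ above $a$. ∎

*Proof of Theorem 2(b).* For each block $\mathcal B$ of Lemma 6, Lemma 8 gives matched factors $L_{\mathcal B},L'_{\mathcal B}$ with all weight magnitudes above $a$. The matrix $Q_{\mathcal B}=L_{\mathcal B}^{-1}L'_{\mathcal B}$ is orthogonal. Choose a row vector $\mathbf z_{\mathcal B}$ such that neither $\mathbf z_{\mathcal B}$ nor $\mathbf z_{\mathcal B}Q_{\mathcal B}$ has a zero coordinate.

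We define $L$ on the columns of each block. The rows in $\mathcal B$ form $L_{\mathcal B}$, each row in the set $Z$ of the block equals $\lambda\mathbf z_{\mathcal B}$, and all other rows vanish. Let $L'=LQ$, where $Q$ is block diagonal with blocks $Q_{\mathcal B}$. By (4), $L$ and $L'$ are factors for $\mathcal G$ and $\mathcal G'$, and they are matched because $Q$ is orthogonal. For large $\lambda$, all their weight magnitudes exceed $a$. Lemma 1 gives equal standardized distributions.

Finally, let $\Sigma(W)$ be the covariance of the SCM on $\mathcal G$ with weights $W$ and unit noise. By Lemma 1, the weights of $L'(\Sigma(W))$ always reproduce its standardized Gaussian distribution. They depend continuously on $W$. At the weights of $L$, they equal those of $L'$ by Appendix A.1. The strict bounds therefore hold on an open neighborhood. ∎

### A.5 Guaranteed Edges

*Proof of Theorem 3.* By (M2), the sets $P_i,P'_i$ can be computed within the component of $i$, and components can be reoriented independently. We may thus assume $\mathcal G=\mathcal G[U]$, so that $\mathcal G$ has no v-structures. By Theorem 2, the edge $u\to v$ fails to be guaranteed exactly when some Markov equivalent $\mathcal G'$ reverses it and the pair has no pivot.

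Every nonempty parent set is a clique, so it lies in the family of its last member in topological order. Iterating from $v$ shows that $v$ and its ancestors form a directed path $\cdots\to v_{m-1}\to v_m=v$ with
$$\mathrm{pa}(v_{s+1})\subseteq\mathrm{fa}(v_s). \tag{11}$$
For any ancestor $r$ of $v$, the set $T$ is the final segment of this path that starts at $r$.

**Necessity.** Suppose such a $\mathcal G'$ exists. The vertices $u$ and $v$ lie in one block $\mathcal B$, with outside parents $Z$.

Every positive vertex $i\in\mathcal B$ is flexible. Indeed, the first endpoint after $l_i$ is interior to $I_i$. If it were an exit, $i$ would also be negative by (5). It is thus an entry $l_j$, and $\mathrm{pa}(j)=\mathrm{fa}(i)$. It follows from (5) that
$$\text{for every }y\in\mathcal B,\text{ the first vertex to exit in }C(l_y)\text{ is }y\text{ or is flexible.} \tag{12}$$

Following parents within $\mathcal B$ from $u$, we reach a vertex $r$ with $\mathrm{pa}(r)=Z\subseteq\mathrm{pa}(v)$. Its set $T$ lies in $\mathcal B$. Otherwise, the last vertex of $T$ outside $\mathcal B$ would belong to $Z$ and be both a parent and a descendant of $r$. By (11), every parent of $v$ lies in $T\cup Z$.

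The vertex $u\in C(l_v)$ exits before $v$, so (12) with $y=v$ gives (i). For an edge $i\to j$ in $T$, the set $\mathrm{pa}(i)\setminus\mathrm{pa}(j)$ consists of the members of $C(l_i)$ that exit before $l_j$. If it is nonempty, it contains the first vertex to exit in $C(l_i)$, and this vertex is not $i$. Thus (12) gives (ii).

**Sufficiency.** Write $T=\{v_1,\dots,v_m\}$ with $v_1=r$, and let $Z=\mathrm{pa}(r)$. By (11) and $Z\subseteq\mathrm{pa}(v)$, we have $Z\subseteq\mathrm{pa}(v_s)\subseteq Z\cup T$ for all $s$. Put
$$X_s=\mathrm{pa}(v_s)\setminus\mathrm{pa}(v_{s+1})\quad(s<m),\qquad X_m=\mathrm{pa}(v)\cap T.$$
These sets partition $T\setminus\{v\}$.

We build an interval system in stages $s=1,\dots,m$. In stage $s$, the vertex $v_s$ enters and the members of $X_s$ then exit. The flexible members exit first, followed by the others in order of decreasing index. If $s<m$, $X_s\ne\emptyset$ and $v_s$ is flexible, we also choose a vertex $c_s$ with $\mathrm{pa}(c_s)=\mathrm{fa}(v_s)$. It enters just before the exits of $X_s$ and exits just after them. After stage $m$, the vertex $v$ exits.

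The last parent of $c_s$ is $v_s$, and $c_s\ne v_{s+1}$ because $X_s\neq\emptyset$. Hence the $c_s$ are distinct and lie outside $T\cup Z$. Let $\mathcal B$ consist of $T$ and the $c_s$. By construction, $\mathrm{fa}(y)=Z\cup C(l_y)$ on $\mathcal B$.

Define $\mathcal G'$ by $\mathrm{fa}'(y)=Z\cup C(r_y)$ on $\mathcal B$, leaving all other families unchanged. The skeleton is unchanged, all families are cliques, and $\mathcal G'[\mathcal B]$ is acyclic. A directed cycle that leaves and reenters $\mathcal B$ would contain a path of $\mathcal G$ from $\mathcal B$ to $Z$. This is impossible, since $Z$ consists of parents of every vertex in $\mathcal B$. Thus $\mathcal G'$ is a Markov equivalent DAG. It reverses $u\to v$, since $u\in X_m$ exits before $v$.

A flexible $v_s$ with $s<m$ is not negative. At each exit interior to its interval, a later entrant is present, namely $c_s$ in stage $s$ or $v_t$ in a stage $t>s$. To exclude pivots, it now suffices by (5) to show that the first vertex to exit in each $C(l_y)$ is $y$ or a flexible member of $T\setminus\{v\}$.

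For $y=v$, this follows from (i). For $y=c_s$, it follows from (ii) applied to $v_s\to v_{s+1}$. For $y=v_s$ with $s<m$, let $t$ be minimal such that $D=X_t\cap C(l_y)$ is nonempty. If $y\in D$, the claim holds because $y$ has the largest index in $D$. Otherwise, $t<m$, $y\in\mathrm{pa}(v_{t+1})$ and $D=\mathrm{pa}(y)\setminus\mathrm{pa}(v_{t+1})$. By (ii), $D$ contains a flexible vertex, and the claim follows. ∎

### A.6 $k$-Trees

*Proof of Corollary 4.* We again work within the component. A $k$-tree on $n$ vertices has $\sum_{s=1}^n\min\{s-1,k\}$ edges and no clique larger than $k+1$. In an acyclic orientation without v-structures, the $s$-th vertex of a topological order has at most $\min\{s-1,k\}$ parents. Counting edges shows that equality holds. Hence the set $D$ of vertices with fewer than $k$ parents in $\mathcal G$ or in $\mathcal G'$ has size at most $2k$.

Suppose $i\notin D$ and $\mathrm{fa}(i)\ne\mathrm{fa}'(i)$. Then the interval $I_i$ of Lemma 6 has endpoints in its interior. Both families have the maximum size $k+1$, so the first of these endpoints is an exit and the last is an entry. By (5), $i$ is a pivot, which contradicts Theorem 2. All reversed edges thus lie within $D$, and there are at most $\sum_{s=1}^{2k}\min\{s-1,k\}=k(3k-1)/2$ of them.

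For sharpness, join distinct $i,j\in\{1,\dots,2k\}$ when $|i-j|\le k$. This is a $k$-tree with $k(3k-1)/2$ edges. For its increasing and decreasing orientations, $P_i\ne\emptyset$ requires $i\le k$, and $P'_i\ne\emptyset$ requires $i>k$. There is no pivot, so Theorem 2(b) applies.

For $k=1$, any two feasible orientations differ on at most one edge. By parity, three orientations cannot pairwise differ on exactly one edge. There are therefore at most two feasible orientations, which proves the last claim. ∎

### A.7 iSCMs

*Proof of Proposition 5.* Let $\Sigma=I+N\mathbf 1\mathbf 1^\top$ with $N\ge1$. By Lemma 1, the factors $L=L(\Sigma)$ of all DAGs in the MEC define the same distribution $\mathbf x\sim\mathcal N(0,(LL^\top)^{-1})$. Let $s_i$ be the standard deviation of $x_i$, and put $\tilde x_i=x_i/s_i$. For each of these DAGs, $\boldsymbol\eta=L^\top\mathbf x$ is standard Gaussian and
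$$\sigma s_jL_{jj}\,\tilde x_j=\sum_{i\in\mathrm{pa}(j)}(-\sigma s_iL_{ij})\,\tilde x_i+\sigma\eta_j.$$
Thus $\tilde{\mathbf x}$ follows an iSCM with noise variance $\sigma^2$ and weights $-\sigma s_iL_{ij}$.

Under $\Sigma$, a regression on $p\ge1$ parents has all coefficients equal to $N/(1+pN)\ge1/d$ and residual variance $1+N/(1+pN)\le2$. Hence $|L_{ij}|\ge1/(\sqrt2\,d)$ on every edge. The vector $\mathbf x$ has these same regression coefficients, and its roots have variance $1+N$. Since all coefficients are positive, each $x_i$ contains the noise of some root with coefficient at least $d^{-d}$. It follows that $s_i\ge d^{-d}\sqrt N$, so all weight magnitudes exceed $a$ for large $N$. ∎
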